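\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\Exp}{\mathrm{Exp}}

\title{A Short Proof of the Rejection Bounds for Tempered Stable Distributions with Infinite Variation ($\alpha\ge1$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof, with the original constants, of the bounds behind Grabchak's exact sampler for tempered stable distributions with $\alpha\in[1,2)$. One argument covers both $\alpha=1$ and $\alpha>1$, and Markov's inequality replaces the analysis of Zolotarev's function. Our only lemma also yields an exact sampler with a single stable proposal.
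\end{abstract}

\section{Introduction}

Exponentially tilting a fully skewed stable density produces a tempered stable (TS) distribution. These laws go back to \cite{Tweedie:1984}, and a general theory is given in \cite{Rosinski:2007}. For $\alpha<1$, they can be simulated exactly by the rejection method of \cite{Brix:1999}, or by the methods of \cite{Devroye:2009} and \cite{Qu:Dassios:Zhao:2021}, which work with a bivariate density coming from Zolotarev's integral formula. The case $\alpha\in[1,2)$ is harder because the tilt is unbounded on the support; see \cite{Kawai:Masuda:2011} for a comparison of approximate methods. A tractable exact method was recently found by \cite{Grabchak:2026}. The main results of that paper, Theorem 1 for $\alpha>1$ and Theorem 2 for $\alpha=1$, bound the bivariate TS density by a stable density to the left of a threshold and by a half normal mixture to the right of it.

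The original proof, which is the only one we know of, is carried out separately in the two cases. Each time, it takes the monotonicity and the endpoint value of Zolotarev's function $V$ from Lemma 3.8 of \cite{Nolan:2020}, applies a Taylor lemma tailored to that case, and computes the maximum of an exponent in terms of $V$ in order to bound it uniformly.

Here we show that no analysis of $V$ is needed. Markov's inequality and a rescaling give the pointwise bound
$$
zx\le w(x,\theta)+\psi(z),
$$
where $w$ is the exponent in Zolotarev's formula and $\psi$ is the Laplace exponent of the stable law. This one inequality supplies both the threshold and the exponential constant, for all $\alpha\in[1,2)$, and its proof uses only that $V$ is positive and continuous. The two remaining steps are a quadratic bound on $\epsilon w$ and the maximization of $w^ae^{-(1-\epsilon)w}$. Their idea comes from \cite{Grabchak:2026}, but, when expressed through $w$, they need to be done only once and require no lemmas.

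Section \ref{sec: main} contains the theorem and its complete proof. In Section \ref{sec: sim alg}, which is not needed for that proof, we show that the displayed inequality alone leads to an exact sampler. Section \ref{sec: ext} has some closing comments.

As for notation, $U(a,b)$ is the uniform law on $(a,b)$, $\Exp(1)$ is the standard exponential law, and $\mathrm{sign}(x)$ is the sign of $x$. Primes on $w$ denote derivatives in $x$.

\section{Main Results}\label{sec: main}

Let $\alpha\in[1,2)$ and $\ell>0$, and put $c=|\cos(\pi\alpha/2)|$. Let $f$ be the fully left-skewed $\alpha$-stable density with unit scale. We recall the two classical formulas on which the statement of the theorem is built. The first \citep[Proposition 1.2.12]{Samorodnitsky:Taqqu:1994} is that, for $z>0$,
\begin{equation}\label{eq: laplace}
\int_{-\infty}^\infty e^{zx}f(x)\,\rd x=e^{\psi(z)},\qquad
\psi(z)=\begin{cases} z^\alpha/c & \mbox{if } \alpha>1\\ \frac{2}{\pi}z\log z & \mbox{if } \alpha=1\end{cases}.
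\end{equation}
The TS distribution $\mathrm{TS}_-(\alpha,\ell,1)$ has density $g(x)=Ce^{x/\ell}f(x)$, where $C=e^{-\psi(1/\ell)}$.

The second is Zolotarev's formula. Set $\theta_0=\pi/\alpha-\pi/2$ and $I=(-\theta_0,\pi/2]$. If $\alpha>1$, let
\begin{gather*}
V(\theta)=\frac{(c\cos\theta)^{1/(\alpha-1)}\cos((\alpha-1)\theta+\alpha\theta_0)}{|\sin(\alpha(\theta+\theta_0))|^{\alpha/(\alpha-1)}},\qquad
p=\frac{\alpha}{\alpha-1}>2,\qquad w(x,\theta)=V(\theta)|x|^p,\\
S=\big((0,\infty)\times I\big)\cup\big((-\infty,0)\times(-\pi/2,-\theta_0)\big).
\end{gather*}
If $\alpha=1$, let
$$
V(\theta)=\frac{1-\frac2\pi\theta}{\cos\theta}\,e^{(\theta-\pi/2)\tan\theta},\qquad p=\frac\pi2,\qquad w(x,\theta)=V(\theta)e^{px},\qquad S=\mathbb R\times I.
$$
At $\theta=\pi/2$, where the zeros of the numerator and the denominator cancel, $V$ is defined as a limit. Thus, $V(\theta)$ is positive and continuous at every $\theta$ that occurs in $S$. Zolotarev's formula \citep[Theorem 3.3]{Nolan:2020} says that $f$ is the $x$-marginal of
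\begin{equation}\label{eq: joint}
f^*(x,\theta)=\frac1\pi\,|w'(x,\theta)|\,e^{-w(x,\theta)},\qquad (x,\theta)\in S,
\end{equation}
with $f^*=0$ off $S$. Hence $g$ is the $x$-marginal of $g^*(x,\theta)=Ce^{x/\ell}f^*(x,\theta)$.

The following statement combines Theorems 1 and 2 of \cite{Grabchak:2026}.

\begin{thrm}\label{thrm: main}
Let $\epsilon\in(0,1)$. If $\alpha>1$, define
\begin{gather*}
m^\sharp_\epsilon=\max\left\{\frac{\alpha}{c(\ell\epsilon)^{\alpha-1}},1\right\},\quad
m_\epsilon(\theta)=\left(\frac{\alpha-1}{\ell\epsilon\alpha V(\theta)}\right)^{\alpha-1},\quad
\xi_\epsilon(\theta)=\frac{(\epsilon\alpha V(\theta))^{\alpha-1}}{(\alpha-1)^\alpha\ell^{2-\alpha}},\\
C_2=C^{1-\epsilon^{1-\alpha}}\sqrt\pi\,\frac{(\epsilon\alpha)^{(1-\alpha)/2}}{(\alpha-1)^{1-\alpha/2}}\left(\frac{3-\alpha}{e(1-\epsilon)}\right)^{\frac{3-\alpha}{2}}\ell^{1-\alpha/2}\,2^{-(4-\alpha)/2},
\end{gather*}
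and if $\alpha=1$, define
$$
m^\sharp_\epsilon=\frac2\pi\big(1-\log(\ell\epsilon)\big),\quad
m_\epsilon(\theta)=\frac2\pi\log\frac{2}{\epsilon\ell\pi V(\theta)},\quad
\xi_\epsilon(\theta)=\frac{\pi}{2\ell},\quad
C_2=\frac{\pi\sqrt\ell\,\epsilon^{-2/(\pi\ell)}}{2e(1-\epsilon)}.
$$
1. If $x\le m^\sharp_\epsilon$ and $\theta\in(-\pi/2,\pi/2]$, then $g^*(x,\theta)\le C_1f^*(x,\theta)$ with $C_1=Ce^{m^\sharp_\epsilon/\ell}$.\\
2. If $x\ge m^\sharp_\epsilon$ and $\theta\in I$, then
$$
g^*(x,\theta)\le C_2\,\frac\alpha\pi\sqrt{\frac{2\xi_\epsilon(\theta)}{\pi}}\;e^{-\xi_\epsilon(\theta)(x-m_\epsilon(\theta))^2/2}.
$$
\end{thrm}

The proof rests on one lemma. It says that the bound of \cite{Chernoff:1952} on the tail of $f$, which is a statement about an average over $\theta$, holds for each $\theta$ separately.

\begin{lemma}\label{lemma: key}
For all $z>0$ and $(x,\theta)\in S$, we have $zx\le w(x,\theta)+\psi(z)$.
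\end{lemma}

\begin{proof}
If $\alpha>1$ and $x<0$, the left side is negative and the right side is positive. Otherwise $\theta\in I$. Put $\Delta(\theta)=zx-w(x,\theta)-\psi(z)$. Integrating \eqref{eq: joint} over $(x,\infty)\times I$ and then using Markov's inequality with \eqref{eq: laplace} gives
$$
\frac1\pi\int_Ie^{\Delta(\theta)}\,\rd\theta=e^{zx-\psi(z)}\int_x^\infty f(y)\,\rd y\le1.
$$
Now replace $(x,z)$ by $(n^{1/p}x,\,n^{1/\alpha}z)$ if $\alpha>1$, and by $(x+p^{-1}\log n,\,nz)$ if $\alpha=1$. This turns $\Delta$ into $n\Delta$, so $\int_Ie^{n\Delta(\theta)}\rd\theta\le\pi$ for every $n\ge1$. Since $\Delta$ is continuous, it cannot be positive anywhere on $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}]
Part 1 holds because $e^{x/\ell}$ is increasing. For Part 2, fix $\theta\in I$, drop $\theta$ and the subscript $\epsilon$ from the notation, and put $z=1/(\epsilon\ell)$. The definitions of $m$ and $\xi$ say precisely that
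$$
w'(m)=z\qquad\mbox{and}\qquad\epsilon w''(m)=\xi.
$$
In particular, $w(m)=zm/p$ if $\alpha>1$, and $w(m)=z/p$ if $\alpha=1$. Lemma \ref{lemma: key} at the point $m$ therefore reads $m\le\alpha z^{\alpha-1}/c$ or $m\le\frac2\pi(1+\log z)$, respectively. Hence $m\le m^\sharp\le x$. Since $w''$ is increasing on $[m,x]$,
$$
\epsilon w(x)\ \ge\ \epsilon w(m)+\frac{x-m}{\ell}+\frac\xi2(x-m)^2\ \ge\ \frac x\ell-\epsilon\psi(z)+\frac\xi2(x-m)^2,
$$
where the second inequality is again Lemma \ref{lemma: key} at $m$. With $D=Ce^{\epsilon\psi(z)}$, this gives
\begin{equation}\label{eq: product}
g^*(x,\theta)\le\frac D\pi\,w'(x)e^{-(1-\epsilon)w(x)}\,e^{-\xi(x-m)^2/2}.
\end{equation}
Let $a=(3-\alpha)/2$. We have $w'(x)\le pV^{1-a}w(x)^a$: for $\alpha=1$ the two sides are equal, and for $\alpha>1$ their ratio is $x^{p(1-a)-1}=x^{\alpha/2-1}$, where $x\ge1$. As $t^ae^{-(1-\epsilon)t}$ is largest at $t=a/(1-\epsilon)$,
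\begin{equation}\label{eq: sup}
D\,w'(x)e^{-(1-\epsilon)w(x)}\le D\,pV^{1-a}\left(\frac{a}{e(1-\epsilon)}\right)^a=\alpha\,C_2\sqrt{\frac{2\xi}{\pi}}.
\end{equation}
The equality is obtained by substituting the definitions of $C_2$ and $\xi$, noting that $D=C^{1-\epsilon^{1-\alpha}}$ if $\alpha>1$ and $D=\epsilon^{-2/(\pi\ell)}$ if $\alpha=1$. Inserting \eqref{eq: sup} into \eqref{eq: product} proves Part 2.
\end{proof}

\begin{remark}
Strengthening an inequality by rescaling it is a standard device; see the discussion of amplification in \cite{Tao:2008}. The link between the minimum of $V$ and the light tail of $f$ is also classical, as it gives the tail asymptotics by Laplace's method \citep[Section 2.5]{Zolotarev:1986}. Lemma \ref{lemma: key} uses this link in the opposite direction.
\end{remark}

\begin{remark}
If Theorem \ref{thrm: main} is read purely as an inequality between explicit functions, even the two classical formulas can be avoided, at the price of a little trigonometry. Given $z>0$ and $\theta\in I$, let $m$ solve $w'(m,\theta)=z$. Put $u=\pi/2-\theta\in[0,\pi/\alpha)$ and $s(t)=\sin(t)/t$, with values at $0$ taken as limits. (For $\alpha<1$, \cite{Devroye:2009} expresses Zolotarev's function through $s$ in a similar way.) Since $\alpha(\theta+\theta_0)=\pi-\alpha u$ and $(\alpha-1)\theta+\alpha\theta_0=\pi/2-(\alpha-1)u$, we get
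$$
\frac{cm}{\alpha z^{\alpha-1}}=\frac{s(\alpha u)}{s(u)}\left(\frac{s(\alpha u)}{s((\alpha-1)u)}\right)^{\alpha-1}
\quad\mbox{and}\quad
\frac\pi2m-\log z=\log s(u)+u\cot u
$$
for $\alpha>1$ and $\alpha=1$, respectively. Both right sides are at most $1$, because $s$ is decreasing and $u\cot u\le1$ on $[0,\pi)$. As in the proof above, this means that $zm-w(m,\theta)\le\psi(z)$. Lemma \ref{lemma: key} follows, since $m$ maximizes the concave function $zx-w(x,\theta)$.
\end{remark}

\section{Simulation Algorithm}\label{sec: sim alg}

In \cite{Grabchak:2026}, Theorem \ref{thrm: main} is used to dominate $g^*$ by a mixture of its two envelopes, with weights $p_1,p_2\in(0,1)$ summing to $1$. The resulting sampler needs $\max\{C_1/p_1,C_2/p_2\}$ proposals on average. If the goal is only exact simulation, one can stop at Lemma \ref{lemma: key} and use Algorithm \ref{alg: TS}. Its proposal is the formula of \cite{Chambers:Mallows:Stuck:1976} with the exponential variable divided by $1-\epsilon$. This is a rescaled stable variable if $\alpha>1$ and a shifted one if $\alpha=1$. To describe the cost, let
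$$
\kappa=\frac{\alpha-1}{c\,\ell^\alpha}\ \mbox{ if }\alpha>1,\qquad\kappa=\frac{2}{\pi\ell}\ \mbox{ if }\alpha=1.
$$

\begin{algorithm}[ht]
\caption{Sampler for $\mathrm{TS}_-(\alpha,\ell,1)$ with $\alpha\in[1,2)$. Choose $\epsilon\in(0,1)$ and put $z=1/(\epsilon\ell)$.}\label{alg: TS}
\begin{algorithmic}[1]
\Repeat
\State \textbf{draw} independent $\Theta\sim U(-\pi/2,\pi/2)$, $E\sim\Exp(1)$, and $U\sim U(0,1)$
\State \textbf{set} $W=E/(1-\epsilon)$
\If{$\alpha=1$}
\State \textbf{set} $X=p^{-1}\log(W/V(\Theta))$
\Else
\State \textbf{set} $X=\mathrm{sign}(\Theta+\theta_0)\,(W/V(\Theta))^{1/p}$
\EndIf
\Until{$\log U\le\epsilon\,(zX-W-\psi(z))$}
\State \textbf{return} $X$
\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor: alg}
The output of Algorithm \ref{alg: TS} has density $g$, and the mean number of iterations is $K=Ce^{\epsilon\psi(z)}/(1-\epsilon)$. If $\epsilon=\kappa/(1+\kappa)$, then $K\le e(1+\kappa)$.
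\end{cor}

\begin{proof}
The map $(x,\theta)\mapsto(w(x,\theta),\theta)$ is one-to-one on $S$ and sends the proposal $(X,\Theta)$ to $(W,\Theta)$. By a change of variables, the proposal has density $h=\frac{1-\epsilon}{\pi}|w'|e^{-(1-\epsilon)w}$ on $S$. Lemma \ref{lemma: key} gives
$$
\frac{g^*(x,\theta)}{Kh(x,\theta)}=e^{\epsilon(zx-w(x,\theta)-\psi(z))}\le1,
$$
so the algorithm is rejection sampling from $g^*$ with constant $K$. Finally,
$$
\log\big((1-\epsilon)K\big)=\epsilon\psi(z)-\psi(1/\ell)=\kappa\int_1^{1/\epsilon}t^{\alpha-2}\,\rd t\le\kappa\left(\frac1\epsilon-1\right),
$$
and the right side equals $1$ when $\epsilon=\kappa/(1+\kappa)$.
\end{proof}

For comparison, $m^\sharp_\epsilon/\ell>\psi(1/\ell)+\kappa$ for every $\epsilon\in(0,1)$, so the mixture sampler needs more than $C_1>e^\kappa$ proposals on average. \cite{Grabchak:2026} reduces this cost for small $\ell$ by summing several independent variates. Algorithm \ref{alg: TS} has cost at most linear in $\kappa$ without that step, although we do not claim that it is faster for every choice of the parameters.

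\section{Extensions and Conclusions}\label{sec: ext}

We have derived both main theorems of \cite{Grabchak:2026} from a pointwise form of Chernoff's bound, and we have seen that this bound is by itself enough for exact simulation. As in that paper, taking unit scale loses nothing. If $X\sim\mathrm{TS}_-(\alpha,\ell/\sigma,1)$, a comparison of Laplace transforms shows that the TS law with tempering parameter $\ell$ and scale $\sigma$ is that of $\sigma X$ when $\alpha>1$, and of $\sigma X-\frac2\pi\sigma\log\sigma$ when $\alpha=1$.

The bound in Corollary \ref{cor: alg} still grows as $\ell\to0$. A natural next step is to propose $\Theta$ from a distribution concentrated near $\pi/2$, with the aim of obtaining a uniformly bounded cost, as \cite{Devroye:2009} did for $\alpha<1$.

\end{document}
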